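# Classification Under Target-Blind Noise: Optimal Error for Almost Every Halfspace Under Any Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Massart noise of rate at most $\eta$, halfspaces can be learned efficiently to error $\eta+\epsilon$ over any distribution. The optimal error $\mathsf{OPT}$ can be much smaller than $\eta$, and reaching it is hard. We show that most of this hardness disappears if the adversary must commit before seeing the target. The adversary chooses an arbitrary distribution and an arbitrary noise function, both hidden from the learner, and the target direction is then drawn uniformly at random.

1. We give a proper learner that recovers the target to disagreement $\epsilon$, and hence achieves error $\mathsf{OPT}+\epsilon$, in time quasi-polynomial in $d$, $1/\epsilon$ and $1/(1-2\eta)$.
2. The guarantee comes from a decoder that works on any sufficiently large fixed list of points and corrects all but an $\epsilon$ fraction of their labels.

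At inverse polynomial $\epsilon$, an adversary who sees the target forces $2^{\Omega(\sqrt d)}$ statistical query complexity. Our main technique is a way to measure the noise away from the decision boundary and extrapolate it across the boundary with very high precision. It needs no regularity of the distribution or of the noise.

## 1 Introduction

We are given samples $(X,Y)$, where $X\in\mathbb R^d$ has an arbitrary distribution and $Y$ is the label $\operatorname{sgn}\langle w^*,X\rangle$, flipped with probability $\eta(X)\le\eta<1/2$. This is the Massart model [Slo88, MN06]. If $\eta(\cdot)$ is constant, the target can be recovered in polynomial time [BFKV98]. For general $\eta(\cdot)$, Diakonikolas, Gouleakis and Tzamos [DGT19] achieved error $\eta+\epsilon$. Chen, Koehler, Moitra and Yau [CKMY20] achieved it with a proper learner; see also [CKST24, DZ24].

The guarantee $\eta+\epsilon$ is weak exactly when the noise is uneven. If one small subpopulation is labeled unreliably, the learner is allowed to perform badly on everyone. The first lower bound for reaching $\mathsf{OPT}+\epsilon$, where $\mathsf{OPT}=\mathbb E[\eta(X)]$, appeared in [CKMY20]. It rests on the observation that Massart noise *tilts* the distribution of $X$ by the unknown factor $1-2\eta(x)$. A suitable tilt cancels the correlations that would reveal the target. Stronger statistical query and cryptographic lower bounds followed [DK22, NT22, DKMR22].

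Fast algorithms that do reach $\mathsf{OPT}+\epsilon$ restrict the adversary. Some assume a well-behaved distribution, such as a Gaussian or log-concave one [ABHU15, DKTZ20a, DKKTZ22]. Others assume that the noise is constant on the parts of a known partition [Dec97].

In the hard instances, the tilt is computed from the target. This is a pessimistic account of the crowdsourcing and subpopulation examples in [CKMY20], where reliability depends on who is being labeled and by whom. It suggests distinguishing two adversaries:

1. An **informed** adversary sees $w^*$ and then chooses the distribution and the noise function.
2. A **blind** adversary chooses both of them first, with no other restriction. The direction $w^*$ is then drawn uniformly at random.

Randomness of the target does not help against an informed adversary, who can rotate a hard instance to match it. The two models therefore differ only in the order of the moves. *How much of the hardness of Massart noise is due to that order?*

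### 1.1 Our Results

**Theorem 1.1** (Informal, see Theorem 7.1). *For every distribution on $\mathbb R^d$ and every noise function bounded by $\eta<1/2$, all but a $\delta$ fraction of halfspaces can be properly learned to error $\mathsf{OPT}+\epsilon$. One algorithm, which knows neither the distribution nor the noise function, does this in time*
$$\exp\Big(\operatorname{polylog}\frac{d}{(1-2\eta)\,\epsilon\,\delta}\Big).$$

The best previous bound we know of in this model comes from polynomial regression [KKMS08]. It applies because $\langle w^*,x\rangle$ is Gaussian for each fixed $x$ when $w^*$ is Gaussian, and it takes time $d^{\operatorname{poly}(1/\epsilon)}$. Theorem 1.1 improves the dependence of the exponent on $\epsilon$ exponentially. At $\epsilon=1/\operatorname{poly}(d)$ it gives quasi-polynomial time, while an informed adversary forces $2^{\Omega(\sqrt d)}$ statistical query complexity (Proposition 8.1).

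The points need not be random at all.

**Theorem 1.2** (Informal, see Theorem 7.2). *Fix any list of quasi-polynomially many points and any noise rates bounded by $\eta$. Given the noisy labels of a random halfspace, one can restore all but an expected $\epsilon$ fraction of the clean labels in time polynomial in the length of the list.*

Because the distribution is arbitrary, the results apply after any known feature map. They cover, for example, polynomial threshold functions with Gaussian coefficients. They also tolerate an adversary who sees polylogarithmically many bits about the target (Corollary 7.5).

Random targets have been studied for other classes under fixed distributions, for example in [JS05]. The blind adversary is the analogue of an oblivious channel in coding theory [Lan08]. We avoid the word "oblivious" because [CKMY20] use it for an adversary who does not see the sample.

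Our result has two limitations. The running time is not polynomial, and the power of the logarithm is large. We also do not settle the intermediate model in which the distribution is blind but the noise is informed.

**Roadmap.** Section 2 explains the proof and Section 3 fixes notation. Section 4 divides the data into cells on which a random halfspace behaves regularly. Section 5 computes a coarse substitute for the margin, and Section 6 uses it to estimate the noise. Section 7 proves the main theorems. Section 8 gives the lower bound for informed adversaries.

## 2 Overview of Techniques

**Learning the tilt.** Write $f$ for the target and $\rho(x)=1-2\eta(x)$. The observation of [CKMY20] is that $\mathbb E[YX]=\mathbb E[\rho fX]$ is a *noise-free* statistic of the tilted distribution. If we knew $\rho$, we could minimize the convex function
$$v\mapsto \mathbb E\big[\rho\cdot\max(|\langle v,X\rangle|,1)\big]-\langle v,\mathbb E[YX]\rangle,$$
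which is a noise-free loss for $f$. This is the idea behind matching losses [AHW96] and reconstruction from Chow parameters [DDFS14]. We cannot learn $\rho$ pointwise. Against a blind adversary, however, it suffices to estimate $\mathbb E[\rho\phi]$ for test functions $\phi$ that are independent of the target.

**The missing slab.** Wherever we know $f$, the product $Yf(X)$ is an unbiased reading of $\rho(X)$. Polynomial certificates, as in [DKTZ20b, DKKTZ22], reveal $f$ outside a slab of inverse polylogarithmic width around the boundary. That slab may hold far more than $\epsilon$ of the mass, so we cannot discard it.

We extrapolate across it instead. Let $t$ be the scaled margin of the target. If the points are spread out, then $e^{ilt}$ is nearly orthogonal to every fixed function once $l$ is large. In particular it is nearly orthogonal to $\rho\phi$, however irregular $\rho$ is. Suppose $\chi$ nearly vanishes on the slab and $\chi-1$ contains only high frequencies. Then $\mathbb E[\rho\phi\chi(t)]\approx\mathbb E[\rho\phi]$, and the left side uses only points whose labels we know.

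**Key issue: the margin is unknown.** Evaluating $\chi(t)$ seems to require the value of $t$, and labels give only its sign. We use a convex program to find a randomized surrogate $a$ that shares the Fourier properties of $t$. Outside a thin slab, $a$ turns out to have the sign of $t$ and to be within a factor $O(\sqrt{\log d})$ of it. The proof is an uncertainty principle of Logvinenko–Sereda type (cf. [Kov01]).

This approximation is crude, and we need inverse polynomial precision. The main step, Lemma 6.2, closes the gap. On the cone where $a$ and $t$ are comparable, it expands $\chi(a)-1$ in products of *low* frequencies in $a$ and *high* frequencies in $t$. Each product is nearly orthogonal to $\rho\phi$, so $\chi(a)$ works as well as $\chi(t)$. The lemma was suggested by analytic continuation arguments for functions supported in a light cone [Dys58], but its proof is elementary.

## 3 Technical Preliminaries

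### 3.1 Generative Model

**Definition 3.1** (Blind Massart noise). Let $d\ge2$ and $\beta=1-2\eta>0$. An adversary fixes a distribution $\mathcal D_x$ on $\mathbb R^d\setminus\{0\}$ and a measurable function $\eta(\cdot)$ with values in $[0,\eta]$. The target $g\sim N(0,I_d)$ is then drawn. Each sample consists of $X\sim\mathcal D_x$ and $Y=\omega\operatorname{sgn}\langle g,X\rangle$. Here the sign $\omega$ equals $-1$ with probability $\eta(X)$, and $(X,\omega)$ is independent of $g$. The learner knows the bound $\eta$.

**Definition 3.2** (Fixed design). An adversary fixes unit vectors $x_1,\dots,x_n$ and numbers $\rho_j\in[\beta,1]$. We draw $g\sim N(0,I_d)$ and signs $\omega_j$ with $\mathbb E\omega_j=\rho_j$, all independently. Put $f_j=\operatorname{sgn}\langle g,x_j\rangle$. The learner sees the points and the labels $y_j=\omega_jf_j$.

Conditioning on the sample points and normalizing them turns the first model into the second. Sections 4–6 use the fixed design. We take $\operatorname{sgn}0=1$. Running time counts operations on real numbers, including elementary functions.

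### 3.2 Notation

For a vector $u$ indexed by a set of points, $\hat{\mathbb E}[u]$ is the average of its entries and $\|u\|=\hat{\mathbb E}[|u|^2]^{1/2}$. Products and functions act entrywise. The Euclidean norm on $\mathbb R^d$ is $\|\cdot\|_2$, and $i=\sqrt{-1}$. If $\Pi$ is the orthogonal projection onto a subspace closed under conjugation, then
$$|\hat{\mathbb E}[pq]|\le\|p-\Pi p\|\,\|q\|+\|p\|\,\|\Pi q\|.\tag{1}$$

**Parameters.** Given $\epsilon\in(0,1/2)$ and a sufficiently large absolute constant $C_0$, define in order
$$k=\lceil C_0\ln(d/(\beta\epsilon))\rceil,\quad \Lambda=\lceil 90\sqrt{\ln(d+1)}\rceil,\quad L=64000\Lambda,\quad \gamma=\frac1{128L^4},$$
$$N=\lceil 2k^2\gamma^{-1}\ln(4/\gamma)\rceil,\quad A=10N^2,\quad \zeta=e^{-A},\quad J=\Lambda(N+A),$$
$$s=\frac1{2(J+1)(N+1)},\quad \alpha_0=\frac s{2k},\quad\theta=\frac{\alpha_0}L,\quad M=\lceil 40A/\theta\rceil,$$
$$D=(d+1)^{M^2/A+4A},\quad \kappa=\frac{\zeta^8}{2D},\quad n=\lceil\kappa^{-3k}\rceil.$$
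The final estimates have precision about $2^{-k}$, the working precision is $\zeta$, and the slab has width $\alpha_0$. Note that $n=\exp(k^{O(1)})$ and $k^2\le N\le M$.

The quantities $L,1/s,1/\theta,M$ are $N^{O(1)}$, and $1/\beta\le 2^k$. Since $A=10N^2$ and $C_0$ is large, **any factor $e^{O(N\log N)}$ is at most $e^{A/1000}$**. We use this without further comment.

### 3.3 Miscellaneous Tools

**Lemma 3.3** (Bumps). *For every interval $I\subseteq[-1,1]$ and $0<\tau\le1$ there is a trigonometric polynomial $B_{I,\tau}$ of degree at most $40A/\tau$ with values in $[0,1]$. It is at least $1-\zeta$ on $I$, and at most $\zeta$ at distance at least $\tau$ from $I$ modulo $2\pi$.*

*Proof.* Let $p=\lceil40/\tau\rceil$ and $F(z)=\big(\frac{\sin(pz/2)}{p\sin(z/2)}\big)^{2A}$, which has degree $(p-1)A$. Its integral over $|z|\le1/p$ is at least $(2/p)0.9^A$. Since $F(z)\le(\pi/(p|z|))^{2A}$, its integral over $\tau/2\le|z|\le\pi$ is at most $(2\pi/p)6^{1-2A}$. The ratio of the second bound to the first is at most $\zeta$. Normalize $F$ to have integral one and convolve it with the indicator of the $\tau/2$-neighborhood of $I$. ∎

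All Fourier coefficients of a bump have modulus at most one. We fix $\Phi_+=B_{[\theta,1],\theta}$ and $\Phi_-(z)=\Phi_+(-z)$. Both have degree at most $M$.

**Lemma 3.4** (Extrapolation). *For every integer $q\ge1$ there are reals $c_q,\dots,c_{2q-1}$ with $\sum_j|c_j|\le8^q$ such that $|1-\sum_jc_je^{ijz}|\le(4|z|)^q$ for all real $z$.*

*Proof.* Let $c_j$ be the Lagrange weights that evaluate at $0$ from the nodes $q,\dots,2q-1$. Then $|c_j|\le\binom{2q-1}{q}\binom{q-1}{j-q}$, which gives the first bound. The $q$-th derivative of $u\mapsto e^{iuz}$ has modulus $|z|^q$. By the integral formula for divided differences, the interpolation error at $0$ is at most $\frac{|z|^q}{q!}\prod_{j=q}^{2q-1}j\le(4|z|)^q$. ∎

## 4 Random Halfspaces on Spread Cells

We first divide the points into cells without looking at the labels. The initial call is Partition$([n],0,1)$.

> **Algorithm 1: Partition**$(S,c,r)$
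> 1. If $r\le\beta\epsilon/2$, output $(S,c,r)$ as a *tiny* cell and return.
> 2. While some $j\in S$ has more than $\kappa|S|$ points of $S$ within distance $r/2$ of $x_j$: remove the set $S'$ of those points from $S$ and call Partition$(S',x_j,r/2)$.
> 3. If $S\neq\emptyset$, output $(S,c,r)$ as a *spread* cell.

The points of any cell lie within distance $r$ of $c$. In a spread cell, each point is within $r/2$ of at most a $\kappa$ fraction of the cell. Every point counts itself, so a spread cell has $|S|\ge1/\kappa$.

**Lemma 4.1.** *There are at most $\kappa^{-2k}$ cells.*

*Proof.* Each pass of the loop removes more than a $\kappa$ fraction of $S$. A call therefore makes at most $1+\kappa^{-1}\ln n$ recursive calls. The depth is at most $k$, so the number of calls is at most $(2+\kappa^{-1}\ln n)^k\le\kappa^{-2k}$. ∎

Until Section 7.2, **fix one spread cell** and index all vectors by $S$. Define the scaled margins
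$$t_j=\frac{\langle g,x_j\rangle}{r\sqrt{72A}},\qquad t_c=\frac{\langle g,c\rangle}{r\sqrt{72A}}.$$
For an integer $|m|\le M$, let $V_m\subseteq\mathbb C^S$ consist of the restrictions of polynomials in $x$ of degree at most $m^2/A+4A$. Let $\Pi_m$ be the projection onto $V_m$. Then $V_m\subseteq V_M$ and $\dim V_m\le(d+1)^{m^2/A+4A}\le D$.

**Lemma 4.2.** *Let $|m|\le M$.*

1. *$\Pr[|t_j-t_c|\ge1/2]\le\zeta^8$ for every $j\in S$.*
2. *$\mathbb E\|e^{imt}-\Pi_me^{imt}\|^2\le\zeta^8$.*
3. *If $u\in[-1,1]^S$ is independent of $g$ and $|l|\ge\Lambda(|m|+A)$, then $\mathbb E\|\Pi_m(ue^{ilt})\|^2\le\zeta^8$.*

*Proof.* The variable $t_j-t_c$ is a centered Gaussian of variance at most $1/(72A)$. The first probability is thus at most $2e^{-9A}$.

For the second claim, put $K=\lceil m^2/A\rceil+4A$. The Taylor polynomial of $e^{imt}$ around $t_c$ of degree $K-1$ lies in $V_m$. At each point, its expected squared error is at most
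$$\Big(\frac{m^2}{72A}\Big)^K\frac{(2K-1)!!}{(K!)^2}\le\Big(\frac{2em^2}{72AK}\Big)^K\le e^{-2K}\le\zeta^8.$$

For the third claim, condition on $u$ and let
$$H_{jj'}=\mathbb E\,e^{il(t_j-t_{j'})}=\exp\Big(-\frac{l^2\|x_j-x_{j'}\|_2^2}{144Ar^2}\Big).$$
Because the cell is spread, every row of $H$ has average at most $\kappa+e^{-l^2/(576A)}$. For any fixed $q$ with $\|q\|=1$,
$$\mathbb E\big|\hat{\mathbb E}[\bar que^{ilt}]\big|^2\le\frac1{|S|^2}\sum_{j,j'}\frac{|q_j|^2+|q_{j'}|^2}2H_{jj'}\le\kappa+e^{-l^2/(576A)}.$$
Sum over an orthonormal basis of $V_m$. The first term contributes at most $D\kappa=\zeta^8/2$. The choice of $\Lambda$ gives $l^2/(576A)\ge(m^2/A+4A)\ln(d+1)+9A$, so the second contributes at most $e^{-9A}$. ∎

Call a pair of integers $(m,l)$ *separated* if $|m|,|l|\le M$ and $|l|\ge\Lambda(|m|+A)$. Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** At most a $\zeta^4$ fraction of the points have $|t_j-t_c|\ge1/2$.
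- **(E2)** $\|e^{imt}-\Pi_me^{imt}\|\le\zeta^2$ for all $|m|\le M$.
- **(E3)** $\|\Pi_me^{ilt}\|\le\zeta^2$ for all separated $(m,l)$.
- **(E4)** $\|\Pi_M((\omega-\rho)\Phi_\pm(t))\|\le\zeta^2$ for both signs.

**Lemma 4.3.** $\Pr[\mathcal E]\ge1-\zeta$.

*Proof.* Given $g$, the vector $(\omega-\rho)\Phi_\pm(t)$ has independent centered entries of variance at most one. The expected square of the norm in (E4) is therefore at most $D/|S|\le\zeta^8$. By Lemma 4.2 and Markov's inequality, each of the $O(M^2)$ conditions fails with probability at most $\zeta^4$. ∎

If $\mathcal E$ holds and $|t_c|>1/2$, a constant label is correct on all but a $\zeta^4$ fraction of the cell. It remains to treat the event
$$\mathcal E'=\mathcal E\cap\{|t_c|\le1/2\},$$
on which all but a $\zeta^4$ fraction of the $t_j$ lie in $[-1,1]$.

## 5 Finding a Surrogate for the Margin

Fix a uniform grid on $[-1,1]$ with $O(\zeta^{-2})$ points and spacing at most $\zeta^2$. A *surrogate* $\nu$ assigns to each $j\in S$ a probability distribution $\nu_j$ on the grid. For a function $\Phi$, write $\Phi^\nu$ for the vector with entries $\int\Phi\,d\nu_j$. Write $e_m(z)=e^{imz}$.

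> **Algorithm 2: FindSurrogate**
>
> Over all surrogates $\nu$ and all $b^+,b^-\in[0,1]^S$, minimize to within $\zeta^2$ the sum of the squares of
> - **(C1)** $\|e_m^\nu-\Pi_me_m^\nu\|$, for $|m|\le M$;
> - **(C2)** $\|\Pi_me_l^\nu\|$, for separated $(m,l)$;
> - **(C3)** $\|\Pi_M(y\Phi_+^\nu-b^+)\|$ and $\|\Pi_M(-y\Phi_-^\nu-b^-)\|$.
>
> Return $\nu$.

The objective is a convex quadratic on a product of simplices and intervals. Projected gradient descent solves the problem in time $\operatorname{poly}(n)$.

A surrogate defines a random pair $(a,t)$: choose $j\in S$ uniformly, set $t=t_j$, and draw $a\sim\nu_j$. We write $\Pr_\nu$ and $\mathbb E_\nu$ for this experiment, in which $g$ and $\omega$ are held fixed.

**Definition 5.1.** A pair $(a,t)\in[-1,1]^2$ is *aligned* if either $\max(|a|,|t|)<\alpha_0$, or $t\ne0$ and $1/L\le a/t\le L$.

**Theorem 5.2.** *On $\mathcal E'$, every norm in (C1)–(C3) is at most $\zeta^{3/4}$ at the output of FindSurrogate, and*
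$$\Pr_\nu[(a,t)\text{ is aligned}]\ge1-e^{-A/20}.$$

We assume $\mathcal E'$ for the rest of this section. On $[-1,1]$, the function $\Phi_\pm$ exceeds $\zeta$ only at points of the corresponding sign. Hence
$$\|\pm y\Phi_\pm(t)-\omega\Phi_\pm(t)\|\le2\zeta+2\zeta^2\le3\zeta.\tag{2}$$

**Lemma 5.3.** *Every norm in (C1)–(C3) is at most $\zeta^{3/4}$ at the output.*

*Proof.* Let $\nu_j^*$ be the point mass at the grid point nearest to $t_j$, and let $b^\pm=\rho\Phi_\pm(t)$. Then $\|e_m^{\nu^*}-e^{imt}\|\le(M+2)\zeta^2$ for $|m|\le M$. Consequently $\|\Phi_\pm^{\nu^*}-\Phi_\pm(t)\|=O(M^2\zeta^2)$. By (E2)–(E4) and (2), every norm is at most $4\zeta$ at this solution. The objective at the output is therefore $O(M^2\zeta^2)\le\zeta^{3/2}$. ∎

**Lemma 5.4.** *The output has the following properties.*

1. *For separated $(m,l)$, both $|\mathbb E_\nu e^{i(ma+lt)}|$ and $|\mathbb E_\nu e^{i(la+mt)}|$ are at most $\sqrt\zeta$.*
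2. *Both $\Pr_\nu[a\ge\theta,\ t\le-\theta]$ and $\Pr_\nu[a\le-\theta,\ t\ge\theta]$ are at most $\sqrt\zeta$.*

*Proof.* The expectations in the first claim are $\hat{\mathbb E}[e_m^\nu e^{ilt}]$ and $\hat{\mathbb E}[e^{imt}e_l^\nu]$. Apply (1) with $\Pi_m$. Use (C1) and (E3) for the former, and (E2) and (C2) for the latter.

For the second claim, put $p=\Phi_+^\nu$, $q=\Phi_-(t)$ and $\xi=(2M+1)\zeta^{3/4}$. Both vectors lie in $[0,1]^S$. By (C1) and (E2), both are within $\xi$ of $V_M$. We obtain
$$\hat{\mathbb E}[ypq]\ge\hat{\mathbb E}[b^+q]-3\xi\ge-3\xi\qquad\text{by (1) and (C3),}$$
$$\hat{\mathbb E}[ypq]\le-\hat{\mathbb E}[\omega pq]+3\xi\qquad\text{by (2),}$$
$$\hat{\mathbb E}[\omega pq]\ge\hat{\mathbb E}[\rho pq]-3\xi\qquad\text{by (1) and (E4).}$$
Together these give $\beta\,\hat{\mathbb E}[pq]\le9\xi$. So the first probability is at most $9\xi/(\beta(1-\zeta)^2)+\zeta^4\le\sqrt\zeta$. The other probability is bounded in the same way, using $b^-$. ∎

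The second property rules out opposite signs away from zero. We now combine it with the first to rule out one variable being much smaller than the other.

*Proof of Theorem 5.2.* Fix $\alpha\in[\alpha_0,1]$ and put
$$\tau=\frac{2\alpha}L,\qquad q=\frac A{10},\qquad J_\alpha=\frac{100\Lambda A}\alpha,\qquad h=\frac1{8J_\alpha},$$
so that $qh=4\tau$. Let $P=B_{[\alpha,1],\alpha/2}$ and $\Psi=B_{[-\tau,\tau],\tau}$. Both have degree at most $M$, and $\Lambda(\deg P+A)\le J_\alpha$. With the weights of Lemma 3.4, define
$$H(z)=\Psi(z)-\sum_{j=q}^{2q-1}c_j\Psi(z+jh).$$
The Fourier coefficients of $H$ have modulus at most $2^{-q}$ at frequencies $|l|\le J_\alpha$, and at most $1+8^q$ elsewhere. Each frequency of $P$ forms a separated pair with each of the higher frequencies of $H$. By Lemma 5.4(1),
$$|\mathbb E_\nu[P(a)H(t)]|\le(2M+1)2^{-q}+(2M+1)^2(1+8^q)\sqrt\zeta.$$

Next suppose that $a,t\in[-1,1]$ and that $P(a)\Psi(t+jh)>\zeta$ for some $q\le j<2q$. Then $a>\alpha/2\ge\theta$ and $t<2\tau-qh=-2\tau\le-\theta$. By Lemma 5.4(2), each $\mathbb E_\nu[P(a)\Psi(t+jh)]$ is therefore at most $2\sqrt\zeta$.

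We have $2^{-q}\le e^{-0.069A}$ and $8^q\sqrt\zeta\le e^{-0.29A}$. Adding the shifted terms back to $H$ gives $\mathbb E_\nu[P(a)\Psi(t)]\le\frac12e^{-0.06A}$, and so
$$\Pr_\nu[\alpha\le a\le1,\ |t|\le2\alpha/L]\le e^{-0.06A}.\tag{3}$$

This argument used only Lemma 5.4 and the fact that $(a,t)\in[-1,1]^2$ with probability at least $1-\zeta^4$. These facts are unchanged if we exchange $a$ and $t$ or negate both. Thus (3) also holds in those forms.

Discard the four forms of the event in (3) for each $\alpha=2^j\alpha_0\le1$, $j\ge0$. Also discard the two events in Lemma 5.4(2) and the event $(a,t)\notin[-1,1]^2$. The discarded probability is at most $e^{-A/20}$.

Consider a remaining pair with $z=\max(|a|,|t|)\ge\alpha_0$, and choose the scale with $\alpha\le z<2\alpha$. Then $\min(|a|,|t|)>2\alpha/L>z/L\ge\theta$. Both magnitudes exceed $\theta$, so the signs agree and the pair is aligned. ∎

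## 6 Extrapolating the Noise Across the Boundary

Define
$$G(z)=\frac s{1-(1-s)e^{iz}}=\sum_{l\ge0}s(1-s)^le^{ilz},\qquad\chi(z)=(1-G(z)^k)^k.$$
For real $z$ we have $|G(z)|\le1$ and $|1-G(z)|\le|z|/s$. Therefore
$$|\chi|\le2^k\ \text{ everywhere},\qquad|\chi|\le2^{-k}\ \text{ on }[-\alpha_0,\alpha_0].\tag{4}$$
Our estimate of the noise is the vector with entries
$$\tilde\omega_j=y_j\,\operatorname{Re}\int\operatorname{sgn}(a)\chi(a)\,d\nu_j(a),\tag{5}$$
where $\nu$ is the output of FindSurrogate. It need not be close to $\omega$ entrywise, but no fixed test can tell the two apart.

**Theorem 6.1.** *For every fixed $\phi\in[-1,1]^S$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E'}\,\big|\hat{\mathbb E}[\phi(\tilde\omega-\omega)]\big|^2\Big]^{1/2}\le6k2^{-k}.$$

The proof rests on a deterministic statement about functions of two real variables.

**Lemma 6.2.** *There is a series*
$$T(a,t)=\sum_{m=0}^N\ \sum_{l>J}T_{m,l}\,e^{i(ma+lt)},\qquad\sum_{m,l}|T_{m,l}|\le e^{A/100},$$
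*such that $|\chi(a)-1-T(a,t)|\le4k2^{-k}$ for every aligned pair $(a,t)$.*

*Proof.* Put $E(z)=1-(1-s)e^{iz}$ and $Q=E(a)/E(t)$, so that $G(a)=G(t)/Q$.

*Step 1: for aligned pairs, $Q$ lies in a disc that avoids the origin.* We claim that
$$\operatorname{Re}Q\ge\frac1{4L},\qquad|Q|\le2L.$$
If $|a|,|t|<\alpha_0$, then $E(a)$ and $E(t)$ are within $s/4$ of $s$. Hence $|Q-1|\le2/3$, which suffices.

Otherwise $1/L\le a/t\le L$. For $|z|\le1$ we have $\operatorname{Re}E(z)\ge s$ and $|E(z)|\le s+|z|$. The imaginary part $-(1-s)\sin z$ has modulus at least $|z|/\sqrt2$, and it has the same sign at $a$ and at $t$. So
$$\operatorname{Re}Q\ge\frac{s^2+at/2}{(s+|t|)^2}\ge\frac1{4L},\qquad|Q|\le\frac{s+L|t|}{\sqrt{s^2+t^2/2}}\le2L.$$
This proves the claim. With $\sigma=1/(16L^3)$, it gives $|1-\sigma Q|^2\le1-2\gamma$, and hence $|1-\sigma Q|\le1-\gamma$.

*Step 2: expand a power of $1/Q$.* Fix an integer $1\le p\le k^2$. Let $b_j=\binom{j+p-1}j$, and truncate the binomial series for $Q^{-p}$ to
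$$U_p(a,t)=\sigma^p\sum_{j=0}^Nb_j(1-\sigma Q)^j.$$
We have $\sum_{j\le N}b_j\le(N+1)^p$ and $1-\gamma\le(1-\gamma/2)^2$. So on aligned pairs,
$$|U_p|\le(N+1)^p,\qquad|Q^{-p}-U_p|\le(1-\gamma/2)^N(2/\gamma)^p\le2^{-p}.\tag{6}$$
As a function on all of $\mathbb R^2$, $Q$ is a power series in $e^{ia}$ and $e^{it}$. It has degree one in $e^{ia}$, and its coefficients have total modulus at most $2/s$. Hence $U_p$ is such a power series of degree at most $N$ in $e^{ia}$. Its coefficients have total modulus at most
$$(N+1)^p(1+2/s)^N\le(3/s)^{2N}.$$

*Step 3: remove the low frequencies in $t$.* Write $G(t)^p=\sum_{l\ge0}\pi_le^{ilt}$. Here $\pi$ is the law of a sum of $p$ independent nonnegative integer variables whose atoms are at most $s$. Thus $\sum_{l\le J}\pi_l\le(s(J+1))^p$. Define
$$T_p(a,t)=U_p(a,t)\sum_{l>J}\pi_le^{ilt}.$$
Since $U_p$ has no negative frequencies, every frequency of $T_p$ in $t$ exceeds $J$. Its coefficients have total modulus at most $(3/s)^{2N}$. On aligned pairs, (6) gives
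$$|G(a)^p-T_p|\le2^{-p}+\big(s(J+1)(N+1)\big)^p=2\cdot2^{-p}.$$

Finally set $T=\sum_{j=1}^k(-1)^j\binom kjT_{jk}$. Its coefficients have total modulus at most $2^k(3/s)^{2N}\le e^{A/100}$. On aligned pairs it differs from $\chi(a)-1$ by at most $2((1+2^{-k})^k-1)\le4k2^{-k}$. ∎

*Proof of Theorem 6.1.* Put $u=\phi\omega$. The vector $u$ is independent of $g$, because the noise is blind. By (5), $\hat{\mathbb E}[\phi(\tilde\omega-\omega)]$ is the real part of
$$\mathbb E_\nu\big[u\cdot(\operatorname{sgn}(t)\operatorname{sgn}(a)\chi(a)-1)\big].$$
For an aligned pair, the two signs can differ only if $|a|<\alpha_0$. By (4) and Lemma 6.2, the expression in parentheses is then within $5k2^{-k}$ of $T(a,t)$. For any other pair it is within $3e^{A/100}$ of $T(a,t)$.

On $\mathcal E'$, inequality (1) and the bound on (C1) give
$$\big|\mathbb E_\nu[ue^{i(ma+lt)}]\big|\le\zeta^{3/4}+\|\Pi_m(ue^{ilt})\|.$$
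By Theorem 5.2, we conclude that on $\mathcal E'$
$$\big|\hat{\mathbb E}[\phi(\tilde\omega-\omega)]\big|\le5k2^{-k}+3e^{-A/25}+\sum_{m,l}|T_{m,l}|\Big(\zeta^{3/4}+\|\Pi_m(ue^{ilt})\|\Big).$$
The right side does not involve $\nu$, so the dependence of $\nu$ on the labels does no harm. Every term has $l>J\ge\Lambda(m+A)$. By Lemma 4.2(3) and Minkowski's inequality, the sum has $L^2$ norm at most $e^{A/100}(\zeta^{3/4}+\zeta^4)$. The total is at most $6k2^{-k}$. ∎

## 7 Properly Learning Halfspaces Under Blind Massart Noise

We now prove the two main results.

**Theorem 7.1.** *There are an absolute constant $C$ and an algorithm with the following guarantee. Let $\epsilon,\delta\in(0,1/2)$, and let $\mathcal D_x$ and $\eta(\cdot)$ be as in Definition 3.1. The algorithm uses at most $\exp(\ln^C(d/(\beta\epsilon\delta)))$ samples and time. With probability at least $1-\delta$ over the target, the samples and its coins, it outputs $v$ with*
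$$\Pr_{X\sim\mathcal D_x}[\operatorname{sgn}\langle v,X\rangle\ne\operatorname{sgn}\langle g,X\rangle]\le\epsilon.$$
*In particular, its error on the noisy distribution is at most $\mathsf{OPT}+\epsilon$.*

Run the algorithm with confidence parameter $\delta^2$. By Markov's inequality, all but a $\delta$ fraction of targets are then learned with probability at least $1-\delta$. This is the form stated in Theorem 1.1.

**Theorem 7.2.** *Consider Definition 3.2 with $n$ as in Section 3.2. The algorithm Denoise runs in time $\operatorname{poly}(n)$ and outputs labels $\hat f$ with $\mathbb E\,|\{j:\hat f_j\ne f_j\}|\le\epsilon n$.*

### 7.1 Fitting the Tilt

The entries of $\tilde\omega$ can be negative, so using them as weights would destroy convexity. We replace $\tilde\omega$ by positive weights with the same behavior on random tests.

Let $g'$ be an independent copy of $g$. For $u\in\mathbb R^S$, define the Hilbert seminorm
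$$\|u\|_*^2=\mathbb E_{g'}\big\|\hat{\mathbb E}[u\operatorname{sgn}\langle g',x\rangle\,x]\big\|_2^2=\frac2{\pi|S|^2}\sum_{j,j'}u_ju_{j'}\langle x_j,x_{j'}\rangle\arcsin\langle x_j,x_{j'}\rangle.$$
Put $\lambda=2^{-k/2}$, $\epsilon'=\beta^2\epsilon/20$ and $R=\sqrt d/\epsilon'^2$, and define
$$W(u)=\operatorname*{argmin}_{p\in[\beta,1]^S}\ \|p-u\|_*^2+\lambda^2\|p\|^2.$$

> **Algorithm 3: Denoise**
>
> Run Partition. In each cell, start with the two constant labelings as candidates. If the cell is spread, add a third candidate as follows.
> 1. Run FindSurrogate and compute $\tilde\omega$ by (5).
> 2. Compute $\hat\rho\in[\beta,1]^S$ with $\|\hat\rho-W(\tilde\omega)\|\le\lambda$.
> 3. Over $\|v\|_2\le R$, minimize to within $\epsilon'$ the convex function
> $$F(v)=\hat{\mathbb E}\big[\hat\rho\max(|\langle v,x\rangle|,1)-y\langle v,x\rangle\big].$$
> Call the result $\hat v$ and add the candidate $\operatorname{sgn}\langle\hat v,x\rangle$.
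>
> Label each cell by the candidate that agrees most often with $y$ on it.

For a labeling $h$ of a cell, let $\operatorname{dis}(h)$ be the fraction of the cell on which $h\ne f$.

**Lemma 7.3.** *In a spread cell, let $\Delta=\|\hat{\mathbb E}[(\hat\rho-\omega)fx]\|_2$. Then $\mathbb E[\mathbf 1_{\mathcal E'}\Delta]\le7k\sqrt d\,2^{-k/2}$.*

*Proof.* We first show that $W$ is stable. Let $p=W(u)$ and $p'=W(u')$. Adding their first-order optimality conditions gives
$$\|p-p'\|_*^2+\lambda^2\|p-p'\|^2\le\langle u-u',p-p'\rangle_*\le\tfrac14\|u-u'\|_*^2+\|p-p'\|_*^2.$$
Hence $\|W(u)-W(u')\|\le\|u-u'\|_*/(2\lambda)$.

Let $\rho^\circ=W(\rho)$, which is a deterministic vector. Comparing it with the feasible point $\rho$ shows that $\|\rho^\circ-\rho\|_*\le\lambda$. By the triangle inequality and stability,
$$\Delta\le\lambda+\frac{\|\tilde\omega-\omega\|_*+\|\omega-\rho\|_*}{2\lambda}+\big\|\hat{\mathbb E}[(\rho^\circ-\rho)fx]\big\|_2+\big\|\hat{\mathbb E}[(\rho-\omega)fx]\big\|_2.$$

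Apply Theorem 6.1 to each of the $d$ coordinates of $\operatorname{sgn}\langle g',x\rangle\,x$, and average over $g'$. This gives
$$\mathbb E[\mathbf 1_{\mathcal E'}\|\tilde\omega-\omega\|_*]\le6k\sqrt d\,2^{-k}.$$
Since the $\omega_j$ are independent, both $\|\omega-\rho\|_*$ and the last term have expectation at most $|S|^{-1/2}\le2^{-k}$. Since $\rho^\circ-\rho$ is deterministic, the third term has second moment $\|\rho^\circ-\rho\|_*^2\le\lambda^2$. Summing these bounds proves the lemma. ∎

**Lemma 7.4.** *In every cell, $\mathbb E[\min_h\operatorname{dis}(h)]\le\beta\epsilon/4$, where $h$ ranges over the candidates.*

*Proof.* In a tiny cell, the center is a unit vector at angle at most $\pi r/2$ from every point. The constant $\operatorname{sgn}\langle g,c\rangle$ therefore has expected disagreement at most $r/2\le\beta\epsilon/4$.

In a spread cell, consider the noise-free loss
$$F_0(v)=\hat{\mathbb E}\big[\hat\rho\cdot\big(\max(|\langle v,x\rangle|,1)-f\langle v,x\rangle\big)\big].$$
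On the ball of radius $R$ we have $|F-F_0|\le R\Delta$. The inner expression is nonnegative, and it is at least one at every point that $v$ misclassifies. At $v=g/\epsilon'$ it is at most $\mathbf 1[|\langle g,x\rangle|<\epsilon']$.

The vector $g/\epsilon'$ lies in the ball except with probability $\epsilon'$. When it does,
$$\beta\operatorname{dis}(\operatorname{sgn}\langle\hat v,x\rangle)\le F_0(\hat v)\le\hat{\mathbb E}\big[\mathbf 1[|\langle g,x\rangle|<\epsilon']\big]+2R\Delta+\epsilon'.$$
The first term on the right has expectation at most $\epsilon'$. By Lemma 7.3 and the choice of $k$, we also have $2R\,\mathbb E[\mathbf 1_{\mathcal E'}\Delta]\le\epsilon'$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E'}\operatorname{dis}(\operatorname{sgn}\langle\hat v,x\rangle)]\le4\epsilon'/\beta=\beta\epsilon/5.$$
On $\mathcal E\setminus\mathcal E'$, a constant has disagreement at most $\zeta^4$. The event $\mathcal E$ fails with probability at most $\zeta$. The three contributions add up to at most $\beta\epsilon/4$. ∎

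### 7.2 Putting Everything Together

*Proof of Theorem 7.2.* Fix a cell $S$, and let $\mathcal H$ be the set of its labelings by affine halfspaces. Sauer's lemma gives $|\mathcal H|\le(n+1)^{d+1}$. Put
$$Z=\max_{h\in\mathcal H}|\hat{\mathbb E}[(\omega-\rho)fh]|.$$
Conditionally on $g$, Hoeffding's inequality and a union bound give $\mathbb EZ=O(\sqrt{d\ln n/|S|})$.

For any labeling $h$ we have $\hat{\mathbb E}[\rho fh]=\hat{\mathbb E}[\rho]-2\hat{\mathbb E}[\rho\mathbf 1[h\ne f]]$. The selected candidate $\hat h$ maximizes $\hat{\mathbb E}[\omega fh]$. Therefore
$$\beta\operatorname{dis}(\hat h)\le\min_h\operatorname{dis}(h)+Z.$$
Average over the cells with weights $|S|/n$. By Lemmas 4.1 and 7.4 and the Cauchy–Schwarz inequality, the expected fraction of wrong labels is at most
$$\frac\epsilon4+O\Big(\frac1\beta\sqrt{\frac{d\,\kappa^{-2k}\ln n}n}\Big)\le\epsilon.$$

The projections are computed by Gram–Schmidt. All the convex problems have dimension, diameter, Lipschitz constant and inverse accuracy bounded by $\operatorname{poly}(n)$. Projected subgradient descent solves them in time $\operatorname{poly}(n)$. ∎

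*Proof of Theorem 7.1.* We use the following bound from [BEHW89]. For some $m=O((d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$, with probability at least $1-\delta/4$, every halfspace consistent with $m$ independent clean examples has disagreement at most $\epsilon$ with the target.

Draw a sample, normalize its points, and run Denoise with accuracy $\delta/(4m)$. Choose $m$ distinct indices uniformly at random. The chosen points are independent draws from $\mathcal D_x$, up to normalization. By Theorem 7.2, all their restored labels are correct except with probability $\delta/4$.

Except with a further probability $\delta/4$, each chosen point has $|\langle g,x\rangle|\ge\delta/(8m)$, and $\|g\|_2\le8\sqrt d/\delta$. The perceptron algorithm then finds a consistent halfspace within $(64m\sqrt d/\delta^2)^2$ updates [Nov62]. Run it for that many updates and output the result. ∎

**Corollary 7.5.**

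1. *Theorem 7.1 holds for targets $\operatorname{sgn}\langle g,\varphi(x)\rangle$ on any domain, for any known, efficiently computable feature map $\varphi$ into $\mathbb R^d\setminus\{0\}$.*
2. *Suppose the adversary fixes a list of $2^b$ pairs $(\mathcal D_x,\eta(\cdot))$ and selects one after seeing $g$. Then the same guarantee holds in time $\exp((b+\ln(d/(\beta\epsilon\delta)))^C)$.*

*Proof.* For the first claim, run the same algorithm on the feature vectors. Definition 3.2 allows equal vectors to carry different noise rates, so $\varphi$ need not be injective. For the second, use confidence parameter $\delta2^{-b}$. The failure probability is at most the sum of the failure probabilities of the $2^b$ fixed choices. ∎

## 8 Statistical Query Lower Bound for Informed Adversaries

For comparison, we record a lower bound in the regime $\epsilon=1/\operatorname{poly}(d)$. It combines two known ideas. One is using noise to remove the low-frequency part of a sparse concept [CKMY20], and the other is lifting to polynomial features [DK22]. A statistical query of tolerance $\tau$ returns the mean of a chosen function of $(X,Y)$ with values in $[-1,1]$, up to an adversarial error $\tau$.

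**Proposition 8.1.** *Fix $\eta\in(0,1/2)$, and let $\epsilon=c\,d^{-1/4}$ for a small enough $c=c(\eta)>0$. Against an informed adversary, any statistical query algorithm that reaches $\mathsf{OPT}+\epsilon$ with probability $2/3$ needs $2^{\Omega(\sqrt d)}$ queries or tolerance $2^{-\Omega(\sqrt d)}$.*

*Proof.* Let $m$ be even and $d=m^2+1$; other dimensions follow by padding. Let $z$ be uniform on $\{\pm1\}^m$ and let $X=(1,z\otimes z)$. For a hidden uniform $\sigma\in\{\pm1\}^m$, put $u=\langle\sigma,z\rangle/2\in\mathbb Z$. The target $\operatorname{sgn}(u^2-1/2)$ is a halfspace in $X$. Define
$$H(u)=\frac1{2\pi}\int_{\eta/2\le|\xi|\le\pi-\eta/2}e^{i\xi u}\,d\xi,\qquad\mathbb E[Y\mid z]=(1-\eta)(1-2H(u)).$$
Since $|H(u)-\mathbf 1[u=0]|\le\eta/\pi$, this is Massart noise of rate at most $\eta$.

For any $q:\{\pm1\}^m\to[-1,1]$ and any $\xi$ in the range of integration,
$$\mathbb E_\sigma\big|\mathbb E_z[q(z)e^{i\xi u}]\big|^2\le\Big(\frac{1+|\cos\xi|}2\Big)^m\le e^{-\eta^2m/16}.$$
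Put $\tau=e^{-\eta^2m/64}$, and consider the reference distribution with $\mathbb E[Y\mid z]\equiv1-\eta$. By the Minkowski and Markov inequalities, a fixed query differs from its reference value by more than $\tau$ with probability at most $4\tau^2$ over $\sigma$.

Answer up to $1/\tau$ queries by their reference values, and let $h$ be the output. With probability $1-o(1)$, all the answers are valid, $\mathbb E[Yh]\le1-\eta+\tau$, and $\mathbb E[Y]\ge1-\eta-\tau$. The target has correlation at least $\mathbb E[Y]+2\beta\Pr[u=0]$ with $Y$. So the excess error of $h$ is at least $\beta\Pr[u=0]-\tau=\Omega(\beta/\sqrt m)$. ∎
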